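# THE CRITICAL EXPONENT 4 FOR THE HYBRID GRADIENT PROJECTION METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thanh, An and Gam proved strong convergence of a hybrid gradient projection method for a Lipschitz pseudomonotone variational inequality and a relatively weak nonexpansive mapping with a common solution. Their space is 2-uniformly convex and uniformly smooth. We determine how far this assumption can be relaxed by changing only the step sizes. Call a step sequence admissible if the method converges with it for all such problems with a given Lipschitz constant. For $1<p\le2\le q$, every $p$-uniformly smooth, $q$-uniformly convex space has an admissible sequence if and only if $q<2p$. An infinite-dimensional $L^r$ space, $1<r<\infty$, has a constant admissible sequence exactly when $r\le2$, a monotone one exactly when $r<4$, and some admissible sequence exactly when $r\le4$. For $r>4$ we construct a least squares problem with two equations on which the method never leaves its starting point, however the steps are chosen.

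**Keywords:** Hybrid gradient projection method, uniform convexity, uniform smoothness, step size, counterexample.

## 1. Introduction

Let $E$ be a real, uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C\subset E$ and a mapping $F:C\to E^*$, write
$$VI(C,F)=\{x\in C:\langle u-x,Fx\rangle\ge0\ \text{ for all }u\in C\}.$$
The mapping $F$ is *pseudomonotone* if $\langle x-y,Fy\rangle\ge0$ implies $\langle x-y,Fx\rangle\ge0$. A mapping $S:C\to C$ with $Fix(S)\ne\emptyset$ is *relatively weak nonexpansive* if $\phi(u,Sx)\le\phi(u,x)$ for all $u\in Fix(S)$ and $x\in C$, and if $u_j\to u$ and $u_j-Su_j\to0$ together imply $Su=u$.

Nakajo [2] introduced a hybrid gradient projection method for finding a point of $VI(C,F)\cap Fix(S)$ when $F$ is monotone and $L$-Lipschitz and $S$ is relatively nonexpansive. Thanh, An and Gam [1] combined Nakajo's half-spaces with shrinking projections (see [3]) to treat pseudomonotone $F$ and relatively weak nonexpansive $S$. They assume that $E$ is 2-uniformly convex, so that $\phi(x,y)\ge c_1\|x-y\|^2$ for some $c_1>0$. Their steps satisfy $0<\inf\lambda_n\le\sup\lambda_n<c_1/(2L)$.

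The same assumption on $E$, which excludes $L^r$ for $r>2$, is made for the related methods in [4–6]. Iusem and Nasri [7] avoid it with a different algorithm, which searches along a line segment. In convex minimization, the use of power type convexity to absorb a quadratic error goes back at least to Nemirovskii and Nesterov [8]. None of these results says in which spaces the method of [1] itself can work.

This paper shows that the answer depends on convexity and smoothness together. In a $p$-uniformly smooth, $q$-uniformly convex space with $q<2p$, slowly vanishing steps give strong convergence. This covers $L^r$ for $2<r<4$. When $q\ge2p$, there is a three-dimensional space of this kind in which every choice of steps fails on one fixed problem. The same happens in infinite-dimensional $L^r$ for $r>4$. In $L^4$, of dimension at least two, each monotone step sequence fails on some problem, while an explicit oscillating sequence succeeds on all of them. We also show that $c_1/(2L)$, with the best constant $c_1$, is the largest admissible constant step in every 2-uniformly convex $E$ of dimension at least two. To our knowledge, the thresholds $q=2p$ and $r=4$ have not been observed before.

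## 2. Preliminaries

We write $r'=r/(r-1)$. The notation $A\lesssim B$ means $A\le MB$ with $M$ independent of the running index or variable.

A space is *$q$-uniformly convex* if its modulus of convexity satisfies $\delta(t)\gtrsim t^q$. It is *$p$-uniformly smooth* if its modulus of smoothness satisfies $\rho(t)\lesssim t^p$, which holds exactly when its dual is $p'$-uniformly convex. Here always $1<p\le2\le q<\infty$. For $L^r$ one can take $p=\min\{r,2\}$ and $q=\max\{r,2\}$. The constant
$$c(E)=\inf_{x\ne y}\frac{\phi(x,y)}{\|x-y\|^2}$$
is positive exactly when $E$ is 2-uniformly convex (see [9] for these facts). In $L^r$ with $r>2$ and dimension at least two we have $c(E)=0$, because $\phi((1,t),(1,0))=O(|t|^r)$ in the $\ell^r$ plane.

We use the inequality $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and the identity
$$\phi(u,x)=\phi(u,y)+\phi(y,x)+2\langle u-y,Jy-Jx\rangle. \tag{2.1}$$
The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

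**Lemma 2.1** (see [10, 11]). *The mappings $J$ and $J^{-1}$ are strictly monotone and uniformly continuous on bounded sets, and $\Pi_C$ is continuous. A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle u-y,Jy-Jx\rangle\ge0$ for all $u\in C$. In that case $\phi(u,y)+\phi(y,x)\le\phi(u,x)$ for $u\in C$. If $\phi(u_n,v_n)\to0$ and one of the two sequences is bounded, then $u_n-v_n\to0$.*

For $x\in C$ and $\lambda\ge0$, put $Y_\lambda(x)=\Pi_CJ^{-1}(Jx-\lambda Fx)$. The point $y=Y_\lambda(x)$ is characterized in $C$ by
$$\langle u-y,\ Jy-Jx+\lambda Fx\rangle\ge0\quad\text{for all }u\in C. \tag{2.2}$$
In particular, for $\lambda>0$ we have $Y_\lambda(x)=x$ if and only if $x\in VI(C,F)$.

The following estimates are standard. We include a proof because we need the middle term.

**Lemma 2.2.** *Let $E$ be $p$-uniformly smooth and $q$-uniformly convex, and put*
$$D_q(u,v)=\|u\|^q-\|v\|^q-q\|v\|^{q-2}\langle u-v,Jv\rangle.$$
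*On every bounded set,*
$$\|u-v\|^q\lesssim D_q(u,v)\lesssim\phi(u,v),\qquad \|Ju-Jv\|^{p'}\lesssim\phi(u,v).$$

*Proof.* The first inequality is due to Xu [9]. With $a=\|u\|$ and $b=\|v\|$,
$$D_q(u,v)=\tfrac q2b^{q-2}\phi(u,v)+\big[a^q-b^q-\tfrac q2b^{q-2}(a^2-b^2)\big].$$
By Taylor's formula, the bracket is $\lesssim(a-b)^2\le\phi(u,v)$. For the last inequality, apply the first two in $E^*$, where $\phi_{E^*}(Jv,Ju)=\phi(u,v)$. ∎

## 3. Main results

Fix $L>0$. A *problem* consists of data $(C,F,S,x_0)$ satisfying the following conditions.

(A1) $C\subset E$ is closed and convex, and $x_0\in C$.

(A2) $F:C\to E^*$ is pseudomonotone and $L$-Lipschitz.

(A3) $S:C\to C$ is relatively weak nonexpansive.

(A4) $\Omega=VI(C,F)\cap Fix(S)$ is nonempty.

**Algorithm 3.1** ([1]). Given steps $\lambda_n>0$, put $C_0=C$ and
$$\begin{cases}
y_n=Y_{\lambda_n}(x_n),\qquad z_n=Sy_n,\\
H_n=\{u\in E:\phi(u,z_n)\le\phi(u,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-u,Fx_n-Fy_n\rangle\},\\
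C_{n+1}=C_n\cap H_n,\qquad x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}$$

The sequence $\{\lambda_n\}$ is *admissible* in $E$ if $x_n\to\Pi_\Omega x_0$ for every problem. When $C=E$, we have $Jy_n=Jx_n-\lambda_nFx_n$, and (2.1) gives
$$H_n=\{u:\phi(u,z_n)\le\phi(u,y_n)+2\lambda_n\langle y_n-u,Fy_n\rangle\}. \tag{3.1}$$

The first lemma extracts the part of the argument in [1] that does not use 2-uniform convexity.

**Lemma 3.1.** *For any problem and any positive steps, the iterates are well defined and converge to a point $\bar x\in\bigcap_nC_n$, and $\sum_n\phi(x_{n+1},x_n)<\infty$. If $\liminf\lambda_n<\infty$ and $\bar x\in VI(C,F)$, then $\bar x=\Pi_\Omega x_0$.*

*Proof.* The inequality defining $H_n$ is affine in $u$, so $C_n$ is closed and convex. For $u\in\Omega$ we have $\langle y_n-u,Fy_n\rangle\ge0$ and $\phi(u,z_n)\le\phi(u,y_n)$. Together with (2.1) and (2.2), these give $u\in H_n$. Hence $\phi(x_n,x_0)$ is nondecreasing and is at most $\phi(\Pi_\Omega x_0,x_0)$. For $m\ge n$,
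$$\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0).$$
With Lemma 2.1, this proves the first assertion.

For the second, pass to a subsequence on which $\lambda_n\to\lambda<\infty$. Then $y_n\to Y_\lambda(\bar x)=\bar x$, and $\bar x\in H_n$ gives $z_n\to\bar x$. Thus $\bar x\in\Omega$. Since $\phi(\bar x,x_0)\le\phi(\Pi_\Omega x_0,x_0)$, the two points coincide. ∎

We begin with steps that stay away from zero.

**Theorem 3.1.** *Let $\dim E\ge2$ and $c=c(E)$.*

*(a) A step sequence with a cluster point in $(0,c/(2L)]$ is admissible.*

*(b) A step sequence with $\inf\lambda_n>c/(2L)$ is not admissible.*

*Proof.* (a) Let $\lambda$ be the cluster point, $x=\bar x$ and $y=Y_\lambda(x)$. Along a subsequence on which $\lambda_n\to\lambda$, we have $y_n\to y$, and $x\in H_n$ gives
$$\limsup\phi(x,z_n)+\phi(y,x)\le2\lambda\langle x-y,Fx-Fy\rangle\le2\lambda L\|x-y\|^2. \tag{3.2}$$
Suppose that $y\ne x$. Since $\phi(y,x)\ge c\|x-y\|^2$, equality holds throughout. Therefore $2\lambda L=c$, $z_n\to x$ along the subsequence, and $Fx-Fy=LJ(x-y)$. Moreover, $y$ minimizes $\phi(\cdot,x)-c\|\cdot-x\|^2$ on $E$. Differentiating, we obtain
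$$g:=Jx-Jy=cJ(x-y)=2\lambda(Fx-Fy).$$
For $u\in\Omega$, (2.2) and pseudomonotonicity give
$$\langle u-y,g\rangle\le\lambda\langle u-y,Fx-Fy\rangle=\tfrac12\langle u-y,g\rangle .$$
So $\langle u-y,g\rangle\le0$, and (2.1) yields $\phi(u,x)>\phi(u,y)$. This contradicts the limit of $\phi(u,z_n)\le\phi(u,y_n)$. Hence $y=x$, and Lemma 3.1 applies.

(b) Put $\lambda_*=\inf\lambda_n$. Choose $x\ne y$ with $\phi(y,x)<2\lambda_*L\|x-y\|^2$, and let $g=Jx-Jy$. There is a unit functional $f$, not a multiple of $g$, such that $d=\langle x-y,f\rangle>0$ and $\phi(y,x)<2\lambda_*Ld^2$. Take $v$ with $\langle v,g\rangle=0$ and $\langle v,f\rangle=1$. Define
$$C=\{u:\langle u-y,g\rangle\ge0\},\qquad Fu=g/\lambda_*+L\min\{\langle u-x,f\rangle,0\}f .$$
Then $x\in C$, and $F$ is monotone and $L$-Lipschitz.

Let $z=x+\varepsilon v\in C$, with $\varepsilon>0$ so small that $\phi(x,z)+\phi(y,x)\le2\lambda_*Ld^2$. We have $\langle v,Jz-Jy\rangle=\langle v,Jz-Jx\rangle>0$. For large $t$, the point $u^*=y+tv$ therefore satisfies $\phi(u^*,z)\le\phi(u^*,y)$ by (2.1). It also lies in $VI(C,F)$, since $Fu^*=g/\lambda_*$ for $t\ge d$. Put $Sy=z$, and $Su=u^*$ for $u\ne y$. Then (A3) holds and $\Omega=\{u^*\}$.

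Start at $x_0=x$. By (2.2), $Y_\lambda(x)=y$ for all $\lambda\ge\lambda_*$. Since $Fx-Fy=Ldf$, the choice of $\varepsilon$ shows inductively that $x\in H_n$ and $x_n=x\ne u^*$ for all $n$. ∎

Without 2-uniform convexity, then, an admissible sequence must contain arbitrarily small steps. Such steps suffice when the space is smooth enough.

**Theorem 3.2.** *Let $E$ be $p$-uniformly smooth and $q$-uniformly convex with $q<2p$. Every step sequence with $\lambda_n\to0$ and $\sum\lambda_n^{p'}=\infty$ is admissible.*

*Proof.* We have $y_n\to Y_0(\bar x)=\bar x$. Suppose that $\bar x\notin VI(C,F)$. Dividing (2.2) by $\lambda_n$ shows that no subsequence of $(Jy_n-Jx_n)/\lambda_n$ tends to zero. Put $a_n=\phi(x_{n+1},x_n)$ and $b_n=\phi(y_n,x_n)$. By Lemma 2.2, $b_n\gtrsim\lambda_n^{p'}$ for large $n$.

From $x_{n+1}\in H_n$ we get
$$b_n\le a_n+2\lambda_nL\big(\|x_{n+1}-x_n\|+\|x_n-y_n\|\big)\|x_n-y_n\|.$$
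If $n$ is large and $a_n\le b_n/2$, Lemma 2.2 gives $b_n\lesssim\lambda_nb_n^{2/q}$, and so
$$\lambda_n^{p'(1-2/q)}\lesssim b_n^{1-2/q}\lesssim\lambda_n .$$
The condition $q<2p$ is equivalent to $p'(1-2/q)<1$, so this can happen only finitely often. Hence $a_n>b_n/2\gtrsim\lambda_n^{p'}$ for all large $n$, contradicting $\sum a_n<\infty$. Lemma 3.1 completes the proof. ∎

To show that the condition $q<2p$ is sharp, we construct starting points at which every step is too long.

**Lemma 3.2.** *Let $x_0\in E$ and $f,g\in E^*$ with $g\neq0$. Put $h_\lambda=x_0-J^{-1}(Jx_0-\lambda g)$, and suppose that*
$$\langle h_\lambda,g\rangle\lesssim\langle h_\lambda,f\rangle^2\quad\text{for all small }\lambda>0. \tag{3.3}$$
*Then there is a sum $\Phi$ of squares of two continuous affine functions such that $\min\Phi=0<\Phi(x_0)$, the gradient $F=\nabla\Phi$ is $L$-Lipschitz, and*
$$\Phi\big(J^{-1}(Jx_0-\lambda Fx_0)\big)>\Phi(x_0)\quad\text{for every }\lambda>0. \tag{3.4}$$
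*For the problem $(E,F,I,x_0)$, Algorithm 3.1 gives $x_n=x_0\notin\Omega$ for all $n$, whatever the steps.*

*Proof.* By Lemma 2.1, $\gamma(\lambda)=\langle h_\lambda,g\rangle$ is positive and increasing, and it tends to $0$ as $\lambda\to0$. Hence (3.3) forces $f$ and $g$ to be linearly independent. It also follows that, for a sufficiently large $M$,
$$\gamma(\lambda)<\tfrac M2\big(\langle h_\lambda,f\rangle^2+\gamma(\lambda)^2\big)\quad\text{for all }\lambda>0 .$$
Define
$$\Phi(x)=\tfrac M2\Big[\langle x-x_0,f\rangle^2+\big(\langle x-x_0,g\rangle+1/M\big)^2\Big].$$
Then $\min\Phi=0<\Phi(x_0)$ and $\nabla\Phi(x_0)=g$, and the preceding inequality is exactly (3.4). Multiplying $\Phi$ by a small positive constant preserves (3.4) and makes $F$ $L$-Lipschitz.

For $y=J^{-1}(Jx_0-\lambda Fx_0)$, convexity gives $\langle y-x_0,Fy\rangle\ge\Phi(y)-\Phi(x_0)>0$. By (3.1) and induction, $x_0\in H_n$ and $x_{n+1}=x_0$ for all $n$. ∎

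**Theorem 3.3.** *Data satisfying (3.3) exist, and hence no step sequence is admissible, in the following spaces:*

*(a) a three-dimensional $p$-uniformly smooth, $q$-uniformly convex space, for each pair $(p,q)$ with $q\ge2p$;*

*(b) every infinite-dimensional $L^r$ space with $4<r<\infty$.*

*Proof.* (a) It is enough to treat $q=2p$. Put $\alpha=(p'-1)/2$ and $\beta=\alpha+1$. Then $p'=\alpha+\beta$ and $q'-1=\alpha/\beta$. Let $\chi$ be the even convex function with $\chi(0)=0$ and $\chi'(t)=\min\{(t-1)_+,1\}$ for $t\ge0$. On $\mathbb R^3$ define
$$G(s,a,b)=s^2+|a|^{p'}+b^2+\sum_{k\ge0}2^{-kp'}\chi(2^ka+2^{k\beta}b).$$
This function is finite, even, convex and coercive. Let $X$ be $\mathbb R^3$ with unit ball $\{G\le1\}$, and let $E=X^*$.

For unit vectors $\xi,\eta\in X$ with midpoint $m$, the first three terms of $G$ and the convexity of the others give $1-G(m)\gtrsim\|\xi-\eta\|^{p'}$. Since $G$ is Lipschitz on the ball, $1-G(m)\lesssim1-\|m\|$. Thus $X$ is $p'$-uniformly convex.

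The gradient of the $k$-th term of the series has size $\lesssim2^{-k\alpha}$ and Lipschitz constant $\lesssim2^{k(\beta-\alpha)}$. Since
$$\sum_k2^{-k\alpha}\min\{1,2^{k\beta}t\}\lesssim t^{\alpha/\beta},$$
the mapping $\nabla G$ is $(q'-1)$-Hölder on bounded sets. On the unit sphere, the gradient of the norm is $\nabla G(\xi)/(\xi\cdot\nabla G(\xi))$, and the denominator is at least $1$ by convexity. This gradient is therefore $(q'-1)$-Hölder too, so $X$ is $q'$-uniformly smooth. By duality, $E$ has the required properties.

Take $x_0=(1,0,0)$, so that $Jx_0=(1,0,0)$. Let $g=(0,-1,0)$ and $f=(0,0,-1)$. With $N=\|(1,\lambda,0)\|_X$ and $t=\lambda/N$,
$$J^{-1}(Jx_0-\lambda g)=\theta_\lambda\nabla G(1/N,t,0),\qquad\text{where }\theta_\lambda\to\tfrac12\text{ as }\lambda\to0.$$
Now $\chi'(2^kt)$ equals $0$ when $2^kt\le1$ and equals $1$ when $2^kt\ge2$. For small $\lambda$ we obtain
$$\langle h_\lambda,g\rangle=\theta_\lambda\Big(p't^{2\alpha}+\sum_k2^{-2k\alpha}\chi'(2^kt)\Big)\lesssim t^{2\alpha},$$
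$$\langle h_\lambda,f\rangle=\theta_\lambda\sum_k2^{-k\alpha}\chi'(2^kt)\gtrsim t^\alpha .$$
This is (3.3).

(b) The space contains normalized indicator functions $e_0,e_1,\dots$ of disjoint sets. Between the closed spans of $\{e_k\}$ and $\{Je_k\}$, the mappings $J$ and $J^{-1}$ act as they do in $\ell^r$. So we may assume that $E=\ell^r$.

Because $r>4$, we can choose $\theta$ with $1/2<\theta<16^{-1/r}$. Put $t_k=\kappa\theta^k$, with $\kappa>0$ chosen so that $\sum_{k\ge0}t_k^r=1$. Let
$$x_0=(t_k),\qquad g=(4^kt_k^{r-1}),\qquad f=((2\theta)^{-k}).$$
Then $\sum16^kt_k^r<\infty$ and $f,g\in\ell^{r'}$.

Write $\psi(s)=\operatorname{sgn}(s)|s|^{r'-1}$, so that $J^{-1}\xi=\|\xi\|^{2-r'}(\psi(\xi_k))_k$. Since $\|Jx_0-\lambda g\|=1+O(\lambda)$,
$$h_\lambda=\big(t_k[1-\psi(1-4^k\lambda)]\big)_k+O(\lambda)\quad\text{in }\ell^r .$$
For $s\ge0$ we have $0\le1-\psi(1-s)\le2s$. Hence
$$\langle h_\lambda,g\rangle\le2\lambda\sum16^kt_k^r+O(\lambda)\lesssim\lambda .$$
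For $s\ge1$ we have $1-\psi(1-s)\ge1$. Keeping only the index $k$ with $4^{-k}\le\lambda<4^{1-k}$, we get
$$\langle h_\lambda,f\rangle\ge\kappa2^{-k}-O(\lambda)\gtrsim\sqrt\lambda$$
for small $\lambda$. Again (3.3) holds. ∎

The space $L^4$ lies on the line $q=2p$, and neither of the last two theorems decides it.

**Theorem 3.4.** *Let $E$ be an $L^4$ space of dimension at least two.*

*(a) Every step sequence that takes each of the values $1,\frac12,\frac14,\dots$ infinitely often is admissible. An example is $1,\ 1,\frac12,\ 1,\frac12,\frac14,\dots$*

*(b) No monotone step sequence is admissible.*

*Proof of (a).* Put $x=\bar x$, $g=Fx$, $\tau_k=2^{-k}$ and $h_k=Y_{\tau_k}(x)-x$. Then $h_k\to0$. Inequality (3.2) is valid at every positive cluster point of the steps, so
$$\phi(x+h_k,x)\lesssim\tau_k\|h_k\|^2\quad\text{for all }k. \tag{3.5}$$
We show that (3.5) alone implies $x\in VI(C,F)$, which is enough by Lemma 3.1. By Lemma 2.2,
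$$\tau_k^{-2}\|J(x+h_k)-Jx\|^2\lesssim\|h_k\|^2/\tau_k .$$
In view of (2.2), it suffices to prove that $\|h_k\|^2/\tau_k\to0$ along a subsequence. If $x=0$, then (3.5) gives $h_k=0$ for large $k$. Otherwise we divide $C$, $x$, $g$ and $h_k$ by $\|x\|$, and so assume that $\|x\|=1$.

Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ denote the inner product and norm of $L^2$. For $h\in L^4$ and $\tau>0$, put $U=xh/\tau$ and $V=h^2/\tau$. Then
$$\|x+h\|^4=1+4\tau(U,x^2)+\tau^2B(U,V),$$
where
$$B(U,V)=6\|U\|_2^2+4(U,V)+\|V\|_2^2\gtrsim\|U\|_2^2+\|V\|_2^2 .$$
Thus $D_4(x+h,x)=\tau^2B(U,V)$. Expanding the square root, we find that for bounded $U,V$ and $\tau\to0$,
$$\tau^{-2}\phi(x+h,x)=\tfrac12B(U,V)-2(U,x^2)^2+O(\tau). \tag{3.6}$$

Let $U_k,V_k$ correspond to $h_k,\tau_k$, and put $v_k=h_k/\tau_k$. Lemma 2.2 and (3.5) give $\|h_k\|^2\lesssim\tau_k$, and then $D_4(x+h_k,x)\lesssim\phi(x+h_k,x)\lesssim\tau_k^2$. So $U_k$ and $V_k$ are bounded in $L^2$.

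By the definition of $\Pi_C$, the vector $h_k$ minimizes
$$\Psi_k(h)=\tau_k^{-2}\big[2\tau_k\langle h,g\rangle+\phi(x+h,x)\big]$$
over $C-x$. Comparison with $h=0$ shows that $\gamma_k=-\langle h_k,g\rangle\ge0$. The inequality $\Psi_{k+1}(h_{k+1})\le\Psi_{k+1}(h_k)$ gives
$$\gamma_k-\gamma_{k+1}\le\phi(x+h_k,x)/\tau_k\lesssim\tau_k .$$
Since $\gamma_k\to0$, summation yields $\gamma_k\lesssim\tau_k$. We may therefore pass to a subsequence on which $U_k\rightharpoonup U$ in $L^2$ and $\langle v_k,g\rangle\to\ell\in\mathbb R$.

We claim that $(U,V_k)\to0$. If $W\in L^2$ is bounded and vanishes outside $\{|x|\ge\varepsilon\}$ for some $\varepsilon>0$, then
$$|(W,V_k)|\le\|W\|_\infty\,\varepsilon^{-2}\tau_k\|U_k\|_2^2\to0 .$$
The function $U$ vanishes where $x=0$, so it is an $L^2$ limit of such functions $W$. As $V_k$ is bounded, the claim follows.

Put $Q(W)=3\|W\|_2^2-2(W,x^2)^2$. The claim and (3.6) give
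$$\Psi_k(h_k)=2\ell+Q(U)+\tfrac12B(U_k-U,V_k)+o(1). \tag{3.7}$$
If $v$ is a finite convex combination of the $v_j$, then $\tau_kv\in C-x$ for large $k$, because $C-x$ is convex and contains $0$. Hence, by (3.6),
$$\limsup\Psi_k(h_k)\le\lim\Psi_k(\tau_kv)=2\langle v,g\rangle+Q(xv).$$
By Mazur's lemma, $v$ can be chosen so that $xv$ and $\langle v,g\rangle$ are simultaneously as close as we wish to $U$ and $\ell$. So $\limsup\Psi_k(h_k)\le2\ell+Q(U)$. Now (3.7) gives $B(U_k-U,V_k)\to0$, and therefore $\|h_k\|^2/\tau_k=\|V_k\|_2\to0$. ∎

*Proof of (b).* Since $c(E)=0$, Theorem 3.1(b) leaves only nonincreasing sequences tending to zero. We take for $C$ the span of two disjoint normalized indicator functions. This reduces the construction to the case where $E=C$ is the $\ell^4$ plane. Let
$$F(a,b)=\big(\tfrac{a-2}4,\ b\big),\qquad u^*=(2,0),\qquad K=[1,2]\times\{0\},\qquad P(s)=(1-s,s).$$
Then $F$ is monotone and $VI(C,F)=\{u^*\}$. Running the algorithm with $F$ and steps $\varepsilon\lambda_n$ is the same as running it with $\varepsilon F$ and steps $\lambda_n$. We may thus ignore the Lipschitz constant of $F$ and assume that $\lambda_0$ is as small as needed. Below, $o(1)$ refers to $\lambda_0\to0$ and is uniform in $n$.

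Let $s_n$ be the integer power of $2$ with $2s_n^2\le\lambda_n<8s_n^2$. We construct $S$ with $Fix(S)=K$ such that the iterates are
$$x_0=0,\qquad x_{n+1}=P(s_n). \tag{3.8}$$
They converge to $(1,0)\ne u^*$.

Define $x_n$ by (3.8) and put $y_n=Y_{\lambda_n}(x_n)$. Then $y_0=(\lambda_0/2,0)$. For $n\ge1$, write $x_n=P(s)$ and $\lambda_n=ms^2$, where $0<m<8$. From the formulas
$$J(a,b)=\|(a,b)\|^{-2}(a^3,b^3),\qquad J^{-1}\xi=\|\xi\|^{2/3}(\xi_1^{1/3},\xi_2^{1/3})$$
we obtain
$$y_n=\Big(1-s+\tfrac m4s^2+O(s^3),\ \ s\big[(1-m)^{1/3}+o(1)\big]\Big). \tag{3.9}$$
So $y_n\notin K$ and $y_n\to(1,0)$. Since $s$ is a power of $2$, the first coordinate of $y_n$ determines $x_n$. Then $y_n$ also determines $\lambda_n$, because $Fx_n\ne0$.

We choose points $z_n\ne y_n$, depending only on $(x_n,\lambda_n)$, with the following properties, where $H_n$ is given by (3.1):

1. $\phi(u,z_n)\le\phi(u,y_n)$ for all $u\in K$.
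2. $H_n$ contains the segment from $P(0)$ to $P(s_n)$.
3. If $x_{n+1}\ne x_n$, then $x_{n+1}$ is the point of least norm in $H_n$.

In the two cases below we omit the index $n$ from $x_n,y_n,z_n,\lambda_n$.

*Case 1: $x_{n+1}=x_n=P(s)$.* Here $2\le m<8$. With $\varrho=(m-1)^{1/3}\ge1$, (3.9) gives
$$\langle y-x,Fy\rangle=s^2\big[\varrho(1+\varrho)-\tfrac m{16}+o(1)\big]>0 .$$
Also $\langle y-P(0),Fy\rangle>0$, since the first coordinate of $y$ is less than $1$. Thus property 2 holds for every $z$ close enough to $y$. Take $Jz=(1-\varepsilon)Jy+\varepsilon J\Pi_Ky$ with a small $\varepsilon>0$. Then $z\ne y$, and property 1 follows from Lemma 2.1 and the convexity of $\xi\mapsto\phi(u,J^{-1}\xi)$.

*Case 2: $x':=x_{n+1}=P(t)$ differs from $x$.* Put $d=s$ if $x=P(s)$, and $d=1$ if $x=0$. Then $t\le d/2$ and $\lambda<8t^2$. Define $w$ by $Jw=Jy+\lambda Fy$. Since $\|w\|=\|x\|+O(\lambda)$, we have $\|x'\|-\|w\|\ge d/3$.

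Consider the half-space $H=\{u:\langle u-x',Jx'\rangle\ge0\}$. Its point of least norm is $x'$, so $w\notin H$. Hence $v=\Pi_Hw$ lies on the boundary of $H$, and $Jv=Jw+\eta_0Jx'$ with $\eta_0>0$. From $\|v\|-\|w\|\ge d/3$ and $\|x'\|\le1$ we get
$$\eta_0\ge d/3,\qquad\phi(v,w)\ge d^2/9 .$$
On the other hand, $\phi(y,w)\le2\|y-w\|\,\|Jy-Jw\|=o(1)\lambda$, which is less than $d^2/9$.

Put $Jz=Jw+\eta Jx'$. As $\eta$ increases from $\eta_0$, the number $\phi(v,z)$ passes continuously from $0$ to $\infty$. Choose $\eta\ge\eta_0$ with $\phi(v,z)=\phi(v,w)-\phi(y,w)$. Then, for all $u$,
$$\begin{aligned}\phi(u,y)+2\lambda\langle y-u,Fy\rangle-\phi(u,z)&=\phi(u,w)-\phi(y,w)-\phi(u,z)\\&=2\eta\langle u-x',Jx'\rangle .\end{aligned} \tag{3.10}$$
The first equality is (2.1). The second holds because both sides are affine in $u$, have the same linear part, and vanish at $v$.

Thus $H_n=H$, which gives property 3. Moreover,
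$$\langle P(0)-x',Jx'\rangle=t(1+o(1)),\qquad\langle u^*-x',Jx'\rangle=1+o(1).$$
The first relation gives property 2. By (3.10), property 1 reduces to
$$\lambda\langle y-u,Fy\rangle\le\eta\langle u-x',Jx'\rangle$$
at the two ends of $K$. At $P(0)$, the left side is $O(t^2d)$ and the right side is $\gtrsim td$. At $u^*$, the left side is $O(t^2)$ and the right side is $\gtrsim d\ge2t$. Both inequalities hold because $t\le s_0$ is small. Finally, $\|Jz-Jy\|\ge d/3-O(\lambda)>0$, so $z\ne y$.

Now put $Sy_n=z_n$, and $Su=\Pi_Ku$ at all other points. This is well defined, because $y_n$ determines $(x_n,\lambda_n)$, and $Fix(S)=K$. Every point outside $K$ has a neighbourhood that is at positive distance from $K$ and contains only finitely many $y_n$. On that neighbourhood $\|u-Su\|$ is bounded away from zero. Together with property 1, this proves (A3), and $\Omega=\{u^*\}$.

By property 2 and the monotonicity of $\{s_n\}$, the point $P(s_n)$ lies in $H_0\cap\dots\cap H_n$. It has least norm in this set, by induction in Case 1 and by property 3 in Case 2. Hence the algorithm produces (3.8). ∎

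The four theorems combine as follows.

**Corollary 3.1.** *Every $p$-uniformly smooth, $q$-uniformly convex space has an admissible sequence if and only if $q<2p$. In an infinite-dimensional $L^r$ space, admissible sequences exist as shown below.*

| Range of $r$ | Constant | Monotone | Unrestricted |
|---|---|---|---|
| $1<r\le2$ | yes | yes | yes |
| $2<r<4$ | no | yes | yes |
| $r=4$ | no | no | yes |
| $4<r<\infty$ | no | no | no |

The same exponent governs backtracking on the step size.

**Corollary 3.2.** *Let $E$ be an infinite-dimensional $L^r$ space with $1<r<\infty$, and fix $\sigma\in(0,1)$. At $x\in C$, try $\lambda=1,\frac12,\frac14,\dots$ until $y=Y_\lambda(x)$ satisfies*
$$2\lambda\langle x-y,Fx-Fy\rangle\le\sigma\phi(y,x).$$
*This search terminates for every problem and every $x\in C$ if and only if $r\le4$.*

*Proof.* If the search does not terminate, then $x\notin VI(C,F)$ and (3.5) holds. For $r=4$, the proof of Theorem 3.4(a) excludes this. For $r<4$, the numbers $b_k=\phi(x+h_k,x)$ satisfy $\tau_k^{p'}\lesssim b_k\lesssim\tau_kb_k^{2/q}$ for large $k$, as in the proof of Theorem 3.2. This is impossible because $q<2p$.

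For $r>4$, take the problem of Theorem 3.3(b) and $x=x_0$. For every $\lambda>0$ we have $\langle x-y,Fy\rangle<0$, so
$$2\lambda\langle x-y,Fx-Fy\rangle>2\langle x-y,Jx-Jy\rangle\ge\phi(y,x).$$
Every trial step is rejected. ∎

## 4. Conclusions

For steps bounded away from zero, the assumption of 2-uniform convexity in [1] cannot be removed, and in dimension at least two the largest admissible constant step is $c(E)/(2L)$. With slowly vanishing steps, the same algorithm converges in every $p$-uniformly smooth, $q$-uniformly convex space with $q<2p$, and no weaker condition on $p$ and $q$ suffices. Among infinite-dimensional Lebesgue spaces the method extends exactly as far as $L^4$, where the steps must oscillate. Beyond $L^4$, no step size rule, adaptive or not, gives convergence even on all least squares problems with two equations.
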